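# The Up-Front Cost of Speed-Up Learning: A Threshold at Ratio Four for Shallow Disjunctive Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that only watches its current search strategy pays nothing for its data. It also never sees past the first solution, and so may keep a very poor strategy forever. We ask how much extra search it must be prepared to lose in order to do better. On every query stream, its expected total work may exceed that of the initial strategy by at most a fixed *stake*. On i.i.d. queries, its average work must converge to the global optimum, with constant probability, whenever the initial strategy costs at least $\alpha$ times the optimum.

We consider disjunctive trees with $n$ arcs, depth $h$, arc costs in $[1,2]$ and arbitrarily correlated retrievals. Up to logarithmic factors, the worst-case stake is $nh$ for each fixed $\alpha>4$ and $n^2$ for each fixed $1<\alpha<4$. At depth one with $\alpha>4$, the cost of a constant number of exhaustive searches suffices, for any positive arc costs. Only search work is charged, not the learner's computation, so the lower bounds are unconditional.

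## 1 Introduction

A change meant to speed up a problem solver can slow it down [Min88]. Greiner and Jurišica [GJ92] met this "utility problem" with PALO, a hill-climber that accepts a change only after a statistical test. Their variant PALO′ makes the test almost free: it runs only the current strategy, and bounds the value of each re-ordering from counts of where the first solutions were found.

Free information is not always enough. Take $n$ retrievals of unit cost, tried in order. On each query exactly one of the first $n-1$ succeeds, chosen uniformly, and the last always succeeds. The current strategy costs $n/2$ and the best costs $1$. Yet the observations would be identical if the last retrieval never succeeded, and then the current strategy would be optimal. A learner that only watches can never justify a change here.

So the learner has a utility problem of its own. It must do some search that may never be repaid, and we ask *how much*. This differs from asking what it costs to learn a good strategy, because the savings from a first improvement can pay for all later experiments.

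The answer depends sharply on how bad the initial strategy is. Consider a graph of depth one.

- If the strategy costs at least $4.01$ times the optimum, then one exhaustively searched example suggests a profitable change with constant probability.
- If it is only promised to cost $3.99$ times the optimum, the learner may have to risk the cost of $\Omega(n)$ exhaustive searches. It may need that much even to distinguish the strategy from an optimal one.

Section 2 defines the problem. Section 3 states the main theorem and gives an algorithm, LEDGER, that turns one profitable change into convergence to the optimum. Section 4 shows how to find that change and proves the lower bounds. Section 5 discusses earlier work.

## 2 Framework

We use the basic disjunctive model of [GJ92]. A *reduction graph* $G$ is here a rooted tree with at most $n$ arcs, and at most $h$ arcs on each path from the root. Arc $a$ has cost $f(a)>0$, and $W=\sum_a f(a)$ is the cost of an exhaustive search. The graph is *flat* if $h=1$.

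The arcs entering leaves are *retrievals*, and only these can fail. We identify a *query* $q$ with its set of *solutions*, the retrievals that succeed. The distribution of $q$ is arbitrary.

A *strategy* $\Theta$ orders the arcs, each after its parent; it need not be depth-first. Its cost $c(\Theta,q)$ is the cost of its arcs up to and including the first solution, or $W$ if $q=\emptyset$. Let $\Theta_0$ be the initial strategy and $\Theta^*$ one of least expected cost. Write

$$X=c(\Theta_0,q),\qquad Y=c(\Theta^*,q),\qquad C=E[X],\qquad C^*=E[Y].$$

A *learner* knows $G$ and $\Theta_0$ and may randomize. On each query it traverses arcs, parents first and each at most once, and sees the outcomes of the retrievals it tries. It must continue until it finds a solution or exhausts the graph, and it may continue longer. Let $w_t$ be the cost of the arcs it traverses on query $q_t$. Its *debt* is

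$$D_T=\sum_{t\le T}\bigl(w_t-X(q_t)\bigr).$$

**Stake:** The learner *has stake $B$* if $E[D_T]\le B$ for every way of choosing the queries and every bounded stopping time $T$. The user who makes these choices may randomize, and may know everything except the learner's future coin tosses.

**Effectiveness:** The learner is *$(\alpha,\delta)$-effective* if, on i.i.d. queries from any distribution with $C\ge\alpha C^*$,

$$\Pr\Bigl[\tfrac1T\textstyle\sum_{t\le T}w_t\to C^*\Bigr]\ge1-\delta .$$

Let $B_\alpha(n,h)$ be the infimum of the stakes of $(\alpha,\frac12)$-effective learners, in the worst case over $\Theta_0$ and over graphs with arc costs in $[1,2]$.

## 3 The LEDGER Algorithm

**Theorem 1** *Fix $\alpha>1$. The following hold, with constants depending only on $\alpha$. In parts 1 and 2, $n$ is sufficiently large and $1\le h\le n$.*

1. *If $\alpha>4$, then $\Omega(nh)\le B_\alpha(n,h)\le O(nh\log^6n)$.*
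2. *If $\alpha<4$, then $\Omega(n^2)\le B_\alpha(n,h)\le O(n^2\log n)$.*
3. *If $\alpha>4$ and $0<\delta\le\frac12$, then for every flat graph with positive costs and every $\Theta_0$ there is an $(\alpha,\delta)$-effective learner with stake $O(W\log(1/\delta))$. In particular, $B_\alpha(n,1)=\Theta(n)$.*

This section reduces all three upper bounds to finding a single profitable change.

**Patches:** A *patch* is a sequence $(j_1,\tau_1),\dots,(j_r,\tau_r)$ of distinct retrievals with non-decreasing times $\tau_i\ge0$. It carries a *cap* $\Lambda$, which is at least the cost of the union of the paths to its retrievals.

To run a patch, follow $\Theta_0$, keeping a clock that shows the total cost of the prefix of $\Theta_0$ passed so far. Just before the clock would exceed $\tau_i$, traverse the path to $j_i$. Arcs already traversed are not paid for again. Stop at the first solution.

On $q\neq\emptyset$, this run uses the entries with $\tau_i<X$, up to and including the first that is a solution. The *loss* $\ell(q)$ is the cost of the union of their paths. The *gain* $g(q)$ is $\min(\Lambda,X-\tau_i)$ if a used entry $i$ is a solution, and $0$ otherwise. On $q=\emptyset$, set $g=\ell=0$.

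The run costs at most $X-g+\ell$. It reveals $\ell$, but not necessarily $g$. An *audit* resumes $\Theta_0$ until its own first solution. This reveals $g$, and the total cost is then at most $X+\ell$.

For $0<\gamma\le1/6$, call a patch *$\gamma$-good* if

$$E[g]>0\qquad\text{and}\qquad E[\ell]\le(1-3\gamma)E[g].$$

**Scouts:** A *$(b,p,\gamma)$-scout* handles an almost surely finite number of queries. On each it runs $\Theta_0$ and possibly does extra work. It then outputs a list of patches. We require two things:

- On every query stream, the extra work plus the sum of the listed caps is at most $b$.
- On i.i.d. queries with $C\ge\alpha C^*$, the list contains a $\gamma$-good patch with probability at least $p$.

**Theorem 2** *Given a $(b,p,\gamma)$-scout, let $k=\lceil(2/p)\ln(1/\delta)\rceil$. Then LEDGER (Figure 1) is $(\alpha,\delta)$-effective and has stake $4kb/\gamma^2$.*

> **Algorithm LEDGER**
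>
> Run the scout $k$ times. Give each listed patch, repeats included, its own account with balance $4\Lambda/\gamma^2$. A patch is *live* while its balance is at least $2\Lambda$. Start with an empty Sample, Reserve $=0$ and $s=0$.
>
> For each later query $q$:
>
> **L1:** If Reserve $\ge W$, increase $s$ by one and run a strategy of least total cost on Sample. With probability $s^{-1/2}$, go on to search all of $G$, add $q$ to Sample, and add $\sqrt s\,X(q)$ to Reserve. In either case, subtract the work done on $q$ from Reserve.
>
> **L2:** Otherwise, if some patch is live, run the next live patch in cyclic order. With probability $\gamma$, audit it and set $A=1$; else set $A=0$. Add $\xi=\frac{1-\gamma}{\gamma}Ag-(1+\gamma)\ell$ to its balance, and add $\gamma\ell$ to Reserve.
>
> **L3:** Otherwise, run $\Theta_0$.

Figure 1: Code for LEDGER

**Proof.** *Stake.* Let $F_t$ be Reserve plus all balances after query $t$. None of these ever becomes negative. Let $U_t\le4kb/\gamma^2$ be the scouts' extra work plus the opening balances issued so far.

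Condition on the past and on the current query. In L1, the expected change in $F$ is $E[X-w]$. In L2 it is $(1-\gamma)g-\ell$, which is at most $E[X-w]$. Thus $D_t+F_t-U_t$ is a supermartingale starting at $0$. Optional stopping gives $E[D_T]\le4kb/\gamma^2$.

*Survival.* The algorithm chooses its step before examining the query. On i.i.d. queries we may therefore give L1, and each account, its own independent infinite stream of queries and coins.

For a good patch,

$$E[\xi]\ge\gamma E[g],\qquad E[\xi^2]\le\frac{\Lambda}{\gamma}E[g]+4\Lambda E[\ell]\le\frac{2\Lambda}{\gamma}E[g].$$

Put $\lambda=\gamma^2/(2\Lambda)$. We have $\lambda\xi\ge-1$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$. Hence $E[e^{-\lambda\xi}]\le1$. The patch dies only if its balance falls by more than $1/\lambda$. By the maximal inequality for non-negative supermartingales, this has probability at most $1/e$. So some good patch lives forever with probability at least $1-(1-p/2)^k\ge1-\delta$.

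*Convergence.* The following hold almost surely along the stream of L1. Sample grows without bound, and there are finitely many strategies, so eventually only optimal strategies are selected. The average work therefore tends to $C^*$. The credits to Reserve are independent, with mean $C$ and variance at most $W^2\sqrt s$, so their average tends to $C$ by Kolmogorov's strong law. Since $C>C^*$, the cumulative contribution of L1 to Reserve tends to $+\infty$.

Now suppose that a good patch lives forever. It has $E[\ell]>0$, so its payments to Reserve force L1 to be executed infinitely often. Reserve then tends to infinity, and from some time on every step is L1. □

## 4 Instantiation: Finding the First Improvement

Let $y(a)$ be the cost of the prefix of $\Theta^*$ that ends with arc $a$. For $q\ne\emptyset$, let $j(q)$ be the solution that $\Theta^*$ finds, so that $Y=y(j(q))$. The intervals $(y(a)-f(a),y(a)]$ are disjoint. Hence, for every $\kappa>0$,

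$$\sum_a f(a)\Pr[X>\kappa y(a)]\le\int_0^\infty\Pr[X>\kappa y]\,dy=\frac C\kappa. \tag{1}$$

Our scouts use *cost-biased* queries: run $\Theta_0$, and select the query with probability $X/W$. Selection takes no extra work. For a selected query, the expectation of a function $\phi$ is $E[\phi X]/C$.

In Subsections 4.1 and 4.2 we assume $C\ge\alpha C^*$. When $\alpha>4$ we put $\epsilon=\frac12-\frac2\alpha$, so that

$$E[X-2Y]\ge(\tfrac12+\epsilon)C. \tag{2}$$

Equations 1 and 2 explain the number four. Inserting each arc at time $2y(a)$ loses at most $C/2$ in total, and gains more than that.

### 4.1 Flat Graphs

Let $\gamma=\epsilon/16$ and $K=256/(\gamma\epsilon)$. Call the integer powers of $1+\gamma$ *grid points*.

The scout searches one cost-biased query $q$ exhaustively. If $|q|\le KW/X$, it keeps every solution. Otherwise it keeps one uniformly random solution. For each kept $j$, and each grid point $t\in[\gamma^3X,X]$ with $t\ge f(j)$, it lists the one-entry patch $(j,t)$ with cap $t/\gamma^3$.

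**Lemma 3** *For $\alpha>4$ and any flat graph, this is an $(O(W),\epsilon/4,\gamma)$-scout.*

**Proof.** At most $KW/X$ solutions are kept, and the caps for each sum to at most $2X/\gamma^4$. So $b=O(W)$.

*Queries with few solutions.* For $q\ne\emptyset$, define $t(q)$ as follows. If $X\le Y/\gamma^3$, it is the least grid point that is at least $2Y$. Otherwise it is the least grid point that is at least $\gamma X$. In both cases $t(q)\ge\gamma^3X$ and $t(q)\ge f(j(q))$.

For each value $\pi=(j,t)$ taken by $(j(q),t(q))$, put

$$\Gamma_\pi=E\bigl[(X-t)_+\,;\ (j(q),t(q))=\pi\bigr].$$

The cap does not bind on this event, so $\Gamma_\pi\le E[g_\pi]$. Also $\sum_\pi\Gamma_\pi\le C$. Since $t(q)\le(1+\gamma)(2Y+\gamma X)$, Equation 2 gives

$$\sum_\pi\Gamma_\pi\ge E[X-(1+\gamma)(2Y+\gamma X)]\ge(\tfrac12+\epsilon-3\gamma)C.$$

(The query $\emptyset$ contributes non-positively to the middle term.)

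The loss satisfies $E[\ell_\pi]\le f(j)\Pr[X>t]$. A retrieval $j$ occurs with at most one time of the first kind, which is at least $2y(j)$. Its other times are grid points above $y(j)/\gamma^2$. By Equation 1,

$$\sum_\pi E[\ell_\pi]\le\frac C2+\sum_{i\ge0}\frac{\gamma^2C}{(1+\gamma)^i}\le(\tfrac12+2\gamma)C.$$

A patch that is not good has $\Gamma_\pi-E[\ell_\pi]\le3\gamma\Gamma_\pi$. The good patches therefore have total $\Gamma_\pi$ at least $(\epsilon-8\gamma)C=\epsilon C/2$.

It follows that, for a cost-biased query, with probability at least $\epsilon/2$ the patch $(j(q),t(q))$ is good and $t(q)<X$. This patch is then listed unless $|q|>KW/X$.

*Queries with many solutions.* Let $t'(q)$ be the largest grid point that is at most $X/2$, so that $t'(q)\ge X/4$. Call $(j,t)$ *useless* if $f(j)>t$ or the patch $(j,t)$ is not good. Every useless pair satisfies

$$t\,\Pr[j\in q,\ t'(q)=t]\le2f(j)\Pr[X>t].$$

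This is immediate if $f(j)>t$. Otherwise it holds because $g\ge t$ on the event on the left, and $E[g]\le2E[\ell]$.

Let $u(q)$ count the $j\in q$ for which $(j,t'(q))$ is useless. Summing over retrievals and grid points,

$$E[uX^2]\le32W\sum_t t\Pr[X>t]\le64WC/\gamma.$$

So the probability that $|q|>KW/X$ and the kept solution forms a useless pair with $t'(q)$ is at most $E[uX^2]/(CKW)\le\epsilon/4$. The scout therefore succeeds with probability at least $\epsilon/2-\epsilon/4$. □

With Theorem 2, this proves part 3 of Theorem 1, apart from the lower bound, which is Lemma 7.

On flat graphs the only expensive computation is the minimization in L1. It can be replaced by the greedy 4-approximation [FLT04, MBMW05]. Since $C>4C^*$, the proof of Theorem 2 still applies. The stake is unchanged, and with probability at least $1-\delta$ the upper limit of the average work is at most $4C^*$.

### 4.2 Trees

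Arc costs now lie in $[1,2]$, and every patch has cap $W$. Rounding a time down to a value taken by the clock leaves $\ell$ unchanged and does not decrease $g$. We therefore use only such times, which leaves at most $(2n)^{2r}$ patches with at most $r$ entries.

For $0<\eta\le\frac12$ and $0<\theta\le1$, call a patch *$(\eta,\theta)$-strong* if

$$\ell\le X/\eta\ \text{ on every query},\qquad E[\ell]\le(1-\eta)E[g],\qquad E[g]\ge\theta C.$$

**Lemma 4** *Let $J$ be a set of retrievals. There is a test that tries $J$ on $O(r\log n/(\eta^3\theta))$ cost-biased queries and has the following property with probability at least $1-n^{-3}$. Among the patches with at most $r$ entries, all in $J$, it accepts every $(\eta,\theta)$-strong patch, and it accepts only $(\eta/8)$-good patches.*

**Proof.** Reject the patches that violate $\ell\le X/\eta$ on some query; this needs no data. For the others, $g/X$ and $\ell/X$ are observable and lie in $[0,1/\eta]$. Their cost-biased means are $\mu_g=E[g]/C$ and $\mu_\ell=E[\ell]/C$.

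Let $\beta=\eta/16$. By Bernstein's inequality, an average of $N$ samples misses its mean $\mu$ by more than $\beta(\mu+\theta)$ with probability at most $2\exp(-N\eta\beta^2\theta/3)$. A union bound makes all the averages this accurate. Accept a patch if

$$(1-8\beta)\hat\mu_g-\hat\mu_\ell\ge4\beta\theta.$$

For a strong patch, the left side has mean at least $8\beta\mu_g$ and error at most $4\beta\mu_g$, so the patch is accepted. For an accepted patch, $(1-7\beta)\mu_g-(1-\beta)\mu_\ell\ge2\beta\theta>0$. Hence $\mu_g>0$ and $\mu_\ell\le(1-6\beta)\mu_g$. □

**Lemma 5** *For every $\alpha>1$ there is an $(O(n^2\log n),\frac12,\Omega(1))$-scout.*

**Proof.** Let $\eta=(1-1/\alpha)/2$. Consider the patch that lists all retrievals in the order of $\Theta^*$, with times $\eta y(j)$. It has $\ell\le\min(Y,X/\eta)$, and $g-\ell\ge X-(1+\eta)Y$ on every query. Thus $E[g]-E[\ell]\ge\eta C\ge\eta E[g]$, and the patch is $(\eta,\eta)$-strong. Apply Lemma 4 to the set of all retrievals with $r=n$, and output one accepted patch if there is any. □

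Above ratio four, the patch can be cut into pieces that are tested separately. A piece needs about $h$ retrievals to pay for the path that leads to it.

**Lemma 6** *For $\alpha>4$ and large $n$ there is an $(O(nh\log^6n),\frac12,\Omega(1))$-scout.*

**Proof.** *Cutting up $\Theta^*$.* Let $R=e^{2/\epsilon}$, $r=\lceil2hR\rceil$ and $z_i=R^{i+u}$ for integers $i$. Averaged over $u\in[0,1)$, the sum $\sum_iz_i\Pr[X>2z_i]$ equals $C/(2\ln R)=\epsilon C/4$. Fix a $u$ for which it is at most this value.

*Band $i$* consists of the arcs with $z_i<y(a)\le z_{i+1}$. There are $O(\log n)$ non-empty bands. Number all arcs in preorder. For each non-empty band $i$, list $A_i=\{a:y(a)\le z_{i+1}\}$ in preorder, and cut the list into groups of $r$ arcs, the last possibly shorter. Each group defines a patch $P$: its retrievals from band $i$, in the order of $\Theta^*$, with times $2y(j)$. Each of these patches has $\ell\le X/2$.

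The set $A_i$ is closed under ancestors. So an arc charged to $P$ either lies in the group or is a proper ancestor of the group's first arc. Such an arc $a$ is charged only if $X>2\max(y(a),z_i)$.

The first group needs no extra ancestors. There are at most $Rz_i/r$ other groups, so their extra ancestors cost at most $2hRz_i/r\le z_i$ in total. The arcs of $A_i$ outside band $i$ also cost at most $z_i$. By Equation 1,

$$\sum_PE[\ell_P]\le\frac C2+2\sum_iz_i\Pr[X>2z_i]\le\frac{1+\epsilon}2C.$$

Put $\Gamma_P=E[(X-2Y)_+\,;\ j(q)\in P]$, so that $\Gamma_P\le E[g_P]$. By Equation 2, these numbers sum to between $(\frac12+\epsilon)C$ and $C$. Let $\eta=\epsilon/4$. The patches with $E[\ell_P]\le(1-\eta)\Gamma_P$ then have total $\Gamma_P$ at least $\eta C$. Discard the others.

*Locating a piece.* The *span* of a group is the interval of preorder numbers from its first arc to its last. Its *width* is the least power of two that is at least $h$ and at least the size of its span.

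Some band and some width $d$ account for total $\Gamma_P$ at least $\Omega(C/\log^2n)$. Sort these values as $\Gamma_{(1)}\ge\Gamma_{(2)}\ge\cdots$. Their sum is at most the sum of $m\Gamma_{(m)}$ over powers of two $m$. Hence, for some such $m$, there are $m$ patches of this band and width that are $(\eta,1/(mL))$-strong. Here $L=O(\log^3n)$ depends only on $n$ and $\alpha$.

A *window* is an interval $(kd,(k+2)d]$ of preorder numbers, with $0\le k<\lceil n/d\rceil$. A group of width $d$ that starts in the first half of a window lies in that window. The groups of one band have disjoint spans, and those of width $d$, except possibly the last, have spans larger than $d/2$. So at most three of our $m$ groups start in any one half-window, and at least $m/3$ windows contain a strong patch.

*The scout.* Consider all powers of two $d\in[h,2n]$ and $m\le3\lceil n/d\rceil$. For each pair, draw $\lceil9\lceil n/d\rceil/m\rceil$ windows independently and uniformly. Apply Lemma 4 to the retrievals of each, with $\theta=1/(mL)$. Output one accepted patch if there is any.

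For the right pair $(d,m)$, the probability of missing all the strong patches is at most $e^{-3}$. There are $O(n)$ tests in total, so the scout succeeds with probability at least $\frac12$.

Trying a window costs at most $2(2d+h)\le6d$ per query. Each pair $(d,m)$ therefore costs

$$O\Bigl(\frac n{dm}\cdot d\cdot rmL\log n\Bigr)=O(nh\log^4n),$$

and there are $O(\log^2n)$ pairs. □

Theorem 2 now gives the upper bounds in parts 1 and 2 of Theorem 1.

### 4.3 Lower Bounds

We first show that the factor $h$ is necessary.

**Lemma 7** *For every fixed $\alpha>1$, large $n$ and $1\le h\le n$, we have $B_\alpha(n,h)=\Omega(nh)$.*

**Proof.** By monotonicity in $h$ we may assume $h\le n/(200\alpha)$. All arcs have unit cost. Attach $M=\lceil4\alpha h\rceil$ *plain* retrievals to the root. Also attach a chain of $h-1$ arcs, ending in $N=\lceil n/2\rceil$ *hidden* retrievals.

The user secretly draws hidden retrievals $k_1,\dots,k_h$, independently and uniformly. Each query has one uniform plain solution. It also has an independent uniform *index* $i\le h$, and the hidden solution $k_i$. The strategy $\Theta_0$ tries the plain retrievals first. Thus $C=(M+1)/2$ and $C^*<2h$, so $C\ge\alpha C^*$.

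A *discovery* occurs the first time the learner tries $k_i$ on a query of index $i$. Let $I_t$ indicate a discovery on query $t$, and let $v_t$ count the hidden attempts on that query. Let $T_0$ be the time of discovery number $d=\lfloor h^2/(2M)\rfloor+1$.

Condition on the secrets and on the past at a time $t\le T_0$, and let $\phi=\Pr[v_t>0]$. The event $v_t>0$ is independent of the current index. So the probability of finding the hidden solution is at most $\phi(d-1)/h+E[I_t]$.

Finding the plain solution takes at least $C$ plain attempts on average, and a hidden success saves at most $M$ of them. The expected work on the other arcs is at least $(h\phi+E[v_t])/2$. Since $M(d-1)/h\le h/2$,

$$E[w_t-C\mid\text{past}]\ge E[v_t/2-MI_t\mid\text{past}]. \tag{3}$$

By Equation 3 and the martingale strong law, the lower limit of the average work is almost surely at least $C$ on the event $T_0=\infty$. An $(\alpha,\frac12)$-effective learner therefore has $\Pr[T_0<\infty]\ge\frac12$.

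Let the user stop at $T'=\min(T_0,T)$. Fix $i$, and fix all randomness except $k_i$. Until $k_i$ is discovered, the distinct hidden retrievals tried on queries of index $i$ follow a fixed list, of some length $a$. Discovery has probability $a/N$, and the expected number of these attempts is at least $a/2$. Summing over $i$ gives $E[\sum_{t\le T'}v_t]\ge(N/2)E[\sum_{t\le T'}I_t]$. By Equation 3,

$$E[D_{T'}]\ge(N/4-M)\,d\,\Pr[T_0\le T].$$

Letting $T\to\infty$ shows that the stake is at least $nd/20=\Omega(nh)$. □

Below ratio four, more is true. The bound holds at fixed horizons, and it applies even to deciding whether there is anything to learn.

**Theorem 8** *Fix $1<\alpha<4$. There is a $c_0>0$ such that, for all large $n$, there are a flat graph with at most $n$ arcs and costs in $[1,2]$, a strategy $\Theta_0$, a distribution $P_0$ and a finite family of distributions $\{P_x\}$ with the following properties.*

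1. *$\Theta_0$ is optimal under $P_0$, whereas $C\ge\alpha C^*$ under every $P_x$.*
2. *Suppose a learner has $E[D_T]\le c_0n^2$ under $P_0$ for every fixed $T$. Then any event determined by its coins and observations has probability under $P_0$ within $0.2$ of its average probability under the $P_x$.*
3. *For such a learner there is an $x$ such that, under $P_x$, the lower limit of its average work is at least $C$ with probability at least $0.8$.*

**Proof.** Take constants $0<\eta\le1$ and $m$, to be chosen in Step 1, and a prime $Q\ge8m$. Put $V=\lfloor n/(2mQ)\rfloor$ and $N=QV$.

There are $m$ *types*. Each type has $N$ plain retrievals of cost $1$, and $N$ hidden retrievals of cost $1+\eta$ indexed by $[V]\times\mathbb F_Q$. A query has type $s$ with probability $\mu_s=s^{-2}/Z$, where $Z=\sum_{s\le m}s^{-2}<2$. All its solutions have its type. They are $Q$ independent uniform plain retrievals, together with the entries of an independent tuple $H=((i_z,a_z))_{z\in\mathbb F_Q}$ of hidden retrievals.

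- Under $P_0$, the entries of $H$ are independent and uniform.
- Under $P_x$, for $x\in\mathbb F_Q^V$, the $i_z$ are independent and uniform, and $a_z=x_{i_z}+b_0+b_1z$ for fresh uniform $b_0,b_1\in\mathbb F_Q$.

The strategy $\Theta_0$ begins with a best ordering of the plain retrievals. It never reaches a hidden one, so $C$ is the same under all these distributions. Write $S(u)=(1-u/N)_+^Q$.

*Step 1: the ratio under $P_x$.* Try the $V$ hidden retrievals $(i,x_i)$ of type 1, then those of type 2, and so on. This finds a solution whenever $b_1\ne0$. Afterwards, try the plain retrievals, cycling through the types. Given $b_1=0$, the expected total cost is at most $4mV$. Hence

$$C^*\le(1+\eta)V\sum_s s\mu_s+\frac{4mV}Q\le\frac VZ\bigl((1+\eta)\ln m+O(1)\bigr).$$

Next, suppose the first $k$ attempts of $\Theta_0$ include $u_s$ plain retrievals of type $s$. They all fail with probability $\sum_s\mu_sS(u_s)$, and $C$ is the sum of these probabilities over $k\ge0$. We have $S(u)\ge e^{-u/V}-1/Q$, by the standard inequality $e^{-v}-(1-v/Q)^Q\le v^2e^{-v}/Q$ for $0\le v\le Q$.

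Let $2(\sigma-1)V\le k<2\sigma V$ with $\sigma\in[m]$. Since $e^v\ge1+v$,

$$s^{-2}e^{-u_s/V}\ \ge\ -\frac{u_s}{\sigma^2V}+\begin{cases}\sigma^{-2}\bigl(1+2\ln(\sigma/s)\bigr)&\text{if }s\le\sigma,\\ s^{-2}&\text{if }s>\sigma.\end{cases}$$

Sum over $s$, using $\sum_su_s\le2\sigma V$ and Stirling's formula. This gives

$$Z\sum_s\mu_sS(u_s)\ge\frac2\sigma-O\Bigl(\frac{\ln2\sigma}{\sigma^2}+\frac1m\Bigr).$$

There are $2V$ values of $k$ for each $\sigma$, so $C\ge(V/Z)(4\ln m-O(1))$. The implied constants are absolute. Choosing $\eta$ small and $m$ large gives $C\ge\alpha C^*$.

*Step 2: hidden attempts are wasted under $P_0$.* Fix the learner's past and its coins. Until it finds a solution, it follows a fixed order. An attempt preceded by $u_s$ plain and $v_s$ hidden attempts of each type $s$ is reached with probability

$$\sum_s\mu_sS(u_s)S(v_s)\ge\sum_s\mu_sS(u_s+v_s).$$

Replace each attempt by an untried plain retrieval of the same type, omitting it if none remains. This gives an ordering of the plain retrievals whose expected number of attempts is no larger. So the learner makes at least $C$ attempts on average, and

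$$E[w]\ge C+\eta\,E[\text{number of hidden attempts}].$$

This completes property 1. It also shows that if $E[D_T]\le B$ for all $T$, then the expected total number of hidden attempts under $P_0$ is at most $B/\eta$.

*Step 3: few tuples reveal little.* Consider an oracle that answers two kinds of request. It returns either a fresh $H$, or a fresh $H$ conditioned on $H_z=j$ for a chosen $z$ and $j$. We claim that, for some $c=c(Q)>0$, any procedure making at most $cV$ adaptive requests distinguishes $P_0$ from a uniformly random $P_x$ with advantage at most $0.1$.

Each $H_z$ is uniform under every one of our distributions. So for both kinds of request the likelihood ratio is

$$L_x(H)=Q^{Q-2}\,\mathbf 1\{z\mapsto a_z-x_{i_z}\text{ is affine}\}.$$

Let $\omega=e^{2\pi\sqrt{-1}/Q}$. For two secrets $x,x'$, put

$$d=x-x',\qquad\rho=\max_{k\in\mathbb F_Q\setminus\{0\}}\Bigl|\frac1V\sum_i\omega^{kd_i}\Bigr|.$$

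For any request, the indices $i_z$ are independent under $P_x$, and all but at most one are uniform. Fourier expansion gives

$$E_0[L_xL_{x'}]=Q^{Q-2}\Pr[z\mapsto d_{i_z}\text{ is affine}]=\sum_{k}\prod_zE\bigl[\omega^{k_zd_{i_z}}\bigr],$$

where $k=(k_z)$ ranges over the vectors orthogonal to all affine functions. An affine function can take arbitrary values at two points, so every non-zero $k$ has at least three non-zero entries. The sum is therefore at most $1+Q^Q\rho^2$.

Put $\kappa=cVQ^Q$ and apply this bound to each request in turn. The $\chi^2$-divergence of the mixture of transcripts from the $P_0$ transcript is at most $E[e^{\kappa\rho^2}]-1$, where $x,x'$ are independent and uniform. Hoeffding's inequality gives $\Pr[\rho^2>u]\le4Qe^{-Vu/4}$. For small $c$, the divergence is thus at most $4Q\kappa/(V/4-\kappa)\le0.04$. Total variation distance is at most half its square root, which proves the claim.

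*Step 4: simulating the learner.* For each query, draw the type, the plain solutions and the learner's coins. Compute the list $A$ of hidden retrievals of that type that the learner would try if they all failed.

If $|A|>V$, request an unconditioned $H$ and use it. Otherwise, select each pair $(j,z)\in A\times\mathbb F_Q$ with probability $1/N$, and select no pair with the remaining probability. If $(j,z)$ is selected, request $H$ conditioned on $H_z=j$. Keep this tuple only if $(j,z)$ is the first pair, in a fixed order on $A\times\mathbb F_Q$, for which $H_z=j$. If a tuple is kept, use it. Otherwise let all hidden attempts fail.

Each tuple that meets $A$ is kept with exactly its true probability, and all tuples that miss $A$ produce the same run. So the simulation is exact under $P_0$ and under every $P_x$.

Given $A$, the expected number of requests is $\min(|A|,V)/V$. Under $P_0$ the expected number of hidden attempts is at least $\min(|A|,V)/2$, because $S(v)\ge1-v/V$. By Step 2, the entire infinite simulation makes at most $2B/(\eta V)$ requests in expectation under $P_0$.

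Choose $c_0$ so that $B=c_0n^2\le\eta cV^2/20$. Under $P_0$, at most $cV$ requests are then made with probability at least $0.9$. Intersecting any event with this one and applying Step 3 shows that its average probability under the $P_x$ is at least its probability under $P_0$ minus $0.2$. The same holds for its complement, which gives property 2.

Finally, under $P_0$ the learner almost surely makes finitely many hidden attempts. So for some $x$ this has probability at least $0.8$ under $P_x$. Adding $W$ to $w_t$ whenever query $t$ has a hidden attempt makes its conditional mean at least $C$, since this pays for completing a plain search. The martingale strong law now gives property 3. □

Lemma 7 and Theorem 8 complete the proof of Theorem 1.

## 5 Conclusion

**Comparison with related research:** Ordering a flat graph is the min-sum, or pipelined, set cover problem. Feige, Lovász and Tetali [FLT04] proved that the greedy algorithm is a 4-approximation, and that any smaller constant is NP-hard. Step 1 of Theorem 8 adapts the inverse-square weighting of their hardness proof.

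The closest precursor of our upper bounds is the result of Munagala et al. [MBMW05], extended in [HLW22], that an ordering worse than four times optimal has an improving insertion. That analysis assumes a known distribution, and guarantees a gain of order $C/n$ from the best insertion. Lemma 3 and Theorem 2 find and exploit an improvement under an unknown distribution, with a stake of a constant number of searches. Theorem 8 shows that nothing comparable is possible below four, even with unlimited computation.

Adaptive and online ordering methods [BMM+04, SG08] aim at a constant multiple of the optimal cost. They do not bound the total loss relative to a given initial ordering by a constant. Indyk et al. [IMR+18] prove query lower bounds for ordinary set cover, in a model where every probe is charged and no savings can be earned.

Building a budget against a baseline and spending it on exploration is the idea of conservative bandits [WSLS16]; see also [EKMW08, Lat15, NSS26]. These works treat unstructured sets of actions, and in [WSLS16] the allowed loss grows linearly with time.

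We also use several standard devices: importance-weighted credits [ACFS02], the classical exponential bound on ruin, randomly shifted geometric scales [GK98], pairwise independent constraints [AM09], and Karp and Luby's method of sampling from a union [KL83].

**Contributions:** PALO′ shows what can be learned with no extra search. For disjunctive trees with arc costs in $[1,2]$ and every fixed $\alpha>1$ other than four, we have determined, up to logarithmic factors, how much extra search must be risked to reach the global optimum from a strategy that is $\alpha$ times too expensive. On flat graphs the stake jumps from linear to quadratic as $\alpha$ falls below four.

We have not bounded the time to convergence, and the exactly optimizing learner is not computationally efficient. The case $\alpha=4$, the remaining logarithmic factors, conjunctive rules and blockable rule arcs are left open.
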